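\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\km}{\kappa}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\Ct}{\mathrm{C}^2}
\newcommand{\FOt}{\mathrm{FO}^2}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\Pent}{\vDash_{\pr}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Hier}{\mathsf{H}}
\newcommand{\Pair}{\mathsf{Pair}}
\newcommand{\eul}{\mathrm{e}}

\begin{document}
\begin{frontmatter}

\title{Knowledge Measures and Minimal-Surprise Belief Change in Two-Variable Logic with Counting}
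\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\emph{Knowledge Measures} (KMs) value a formula by its Shannon surprise. Straccia and Casini have shown that propositional \emph{Belief Change} (BC) guided by minimal surprise obeys the AGM postulates, and have left the first-order case open.

We develop the theory for $\Ct$, two-variable logic with counting, which contains description logics such as $\mathcal{ALCQI}$. We work over large finite domains, with priors that make the ground atoms independent with one probability per predicate, e.g.\ the uniform prior.

Our contributions are $(i)$ an asymptotic law for \emph{every} $\Ct$ sentence: on each residue class of domain sizes $n$ modulo some number, its surprise is either eventually infinite or equal to
\[
a\,n^2+n\,(c_1\log n+c_2\log\log n+\dots+b)+o(n),
\]
with finitely many iterated logarithms, any of which can occur; $(ii)$ as a consequence, minimal-surprise contraction and revision operators for $\Ct$ that ignore differences of $o(n)$ and satisfy all AGM postulates with respect to entailment over large finite domains; they depend only on the prior and the residues of $n$, and on the prior alone for sentences without counting quantifiers; and $(iii)$ counterexamples showing that the construction violates the postulates with three variables, and also in $\Ct$ if exponentially small probability is replaced with vanishing probability.
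\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

A \emph{Knowledge Measure} (KM)~\cite{Straccia20} says how much a knowledge base tells about the actual world. Straccia and Casini~\cite{SC24} identify this quantity with the surprise $-\log\pr(\phi)$ and use it to guide \emph{Belief Change} (BC): an agent that must give up a belief admits the least surprising worlds in which the belief fails. The resulting operators satisfy the AGM postulates~\cite{AGM85}. Thus a probability distribution, even the uniform one, supplies the plausibility ordering that AGM theory needs but does not provide.

This works because there are finitely many worlds. Ontologies, on the other hand, speak about relations over a domain of unspecified size, and first-order logic is listed in~\cite{SC24} as future work. The natural approach is to measure surprise on a domain of size $n$ and to let $n$ grow. By the zero-one law~\cite{Fagin76}, the surprise of a sentence then tends to $0$ or to $\infty$, so sentences have to be compared by their \emph{rates} of divergence. For the postulates to hold, any two rates must be comparable. In general they are not, as conditional probabilities may oscillate once a binary predicate is present~\cite{Liogonkii69,GHK96b}.

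\paragraph{Contribution} We solve this problem for two-variable logic with counting, $\Ct$, over large finite domains and for product priors. Specifically, $(i)$ we determine the form of the surprise of an arbitrary $\Ct$ sentence up to $o(n)$. On residue classes of $n$, it is infinite or a finite linear combination of $n^2$, $n\log n$, $n\log\log n,\dots$ and $n$ (Theorem~\ref{main}). For the uniform prior this describes the growth of the number of models of every $\Ct$ sentence. $(ii)$ These expansions are totally ordered. We show that they form a ranking function that extends the propositional KM, and that minimising it gives AGM contraction and revision operators for $\Ct$ (Theorem~\ref{agm}). $(iii)$ We show that the construction fails for three variables, and that it fails in $\Ct$ at the finer resolution used by the random-worlds method~\cite{BGHK96} (Proposition~\ref{limits}).

Section~\ref{prelim} fixes the notation. Section~\ref{km} presents the asymptotic law and the KM it yields, and Section~\ref{bc} applies them to BC. Section~\ref{concl} discusses related and future work. The proofs are in the appendix.

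\section{Background}\label{prelim}

We use unary and binary predicates and equality. $\Ct$ is first-order logic with the two variables $x,y$, which may be reused, and the quantifiers $\exists^{\ge k}$ (`there are at least $k$'). $\FOt$ is the fragment with $k=1$. An individual name can be modelled by a predicate stated to be a singleton. Logarithms are natural, $\log0=-\infty$, and
\[
t_1=\log n,\qquad t_{j+1}=\log t_j\ .
\]

A \emph{prior} assigns to each predicate $R$ a number $p_R\in(0,1)$. It induces a distribution $\pr_n$ on the structures with domain $\{1,\dots,n\}$, in which the ground atoms are independent and each $R$-atom is true with probability $p_R$. The \emph{uniform} prior has $p_R=1/2$ for all $R$. Note that $\pr_n(\phi)$ depends only on the predicates occurring in $\phi$. We fix a prior throughout, and all examples use the uniform one.

\begin{example}[Running example]\label{exA}
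Read $R(x,y)$ as `$x$ reports to $y$'. The sentence $\Hier_d$ says that everybody reports to at most one individual and that there is no chain of $d+1$ reporting steps. In description logic it is $\top\sqsubseteq(\le1\,R)\sqcap\forall R.\cdots\forall R.\bot$, with $d+1$ occurrences of $\forall R$. Its models are the rooted forests of height at most $d$. The sentence $\Pair$ says that $R$ is a symmetric, irreflexive, total function. It has models only for even $n$.
\end{example}

As $\Pair$ shows, the residues of $n$ may matter. A \emph{residue system} is a sequence $\xi=(\xi_q)_{q\ge1}$ of integers with $\xi_{q'}\equiv\xi_q\pmod q$ whenever $q$ divides $q'$; an example is $\xi_q=0$ for all $q$. A statement holds \emph{along} $\xi$ if, for some $q$, it holds for all large $n\equiv\xi_q\pmod q$. We fix a residue system $\xi$.

We write $\phi\Pent\psi$ if $\pr_n(\phi\land\neg\psi)=0$ along $\xi$. This is entailment over large finite domains, and it plays the role of $\pr$-entailment in~\cite{SC24}. Let $\Cn(X)$ be the set of $\Ct$ sentences $\pr$-entailed by a finite conjunction of members of $X$. The operator $\Cn$ is compact, includes classical consequence and satisfies the deduction theorem. A \emph{theory} is a set $\KB=\Cn(\KB)$, and $\KB+\alpha=\Cn(\KB\cup\{\alpha\})$.

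An \emph{AGM revision} is an operator $\star$ such that $\KB\star\alpha$ is always a theory and
\[
\begin{array}{ll}
(\star1)& \KB\star\alpha\subseteq\KB+\alpha\\
(\star2)& \text{if }\neg\alpha\notin\KB\text{, then }\KB\star\alpha=\KB+\alpha\\
(\star3)& \alpha\in\KB\star\alpha\\
(\star4)& \text{if }\Cn(\alpha)=\Cn(\beta)\text{, then }\KB\star\alpha=\KB\star\beta\\
(\star5)& \text{if }\bot\notin\Cn(\alpha)\text{, then }\bot\notin\KB\star\alpha\\
(\star6)& \KB\star(\alpha\land\beta)\subseteq(\KB\star\alpha)+\beta\\
(\star7)& \text{if }\neg\beta\notin\KB\star\alpha\text{, then }(\KB\star\alpha)+\beta\subseteq\KB\star(\alpha\land\beta)\ .
\end{array}
\]
An \emph{AGM contraction} satisfies closure, inclusion, vacuity, success, extensionality, recovery, conjunctive overlap and conjunctive inclusion~\cite{AGM85}. If $\star$ is an AGM revision, then the \emph{Harper identity} $\KB\div\alpha=\KB\cap(\KB\star\neg\alpha)$ defines an AGM contraction~\cite{Gardenfors88}.

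\section{Knowledge measures over large finite domains}\label{km}

\subsection{Knowledge measures recap}

The KM of a propositional formula in~\cite{SC24} is $\km_S(\phi)=-\log\pr(\phi)$, up to the base of the logarithm. It is $0$ on $\top$ and $\infty$ on $\bot$, decreases as the probability increases, and is additive on independent formulae. The uniform distribution gives the measure of~\cite{Straccia20}. Once $n$ is fixed, a first-order sentence is a propositional formula over the ground atoms, and its KM is
\[
\km_n(\phi)=-\log\pr_n(\phi)\ .
\]

\begin{example}[Running example cont.]\label{exB}
We have $\km_n(\Hier_0)=n^2\log2$. For even $n$, the sentence $\Pair$ has $(n-1)(n-3)\cdots1$ models, so
\[
\km_n(\Pair)=n^2\log2-\tfrac12\,nt_1+\tfrac12\,n+o(n)\ .
\]
The models of $\Hier_d$ have the exponential generating function $f_d$, where $f_0(z)=\eul^z$ and $f_d(z)=\exp(zf_{d-1}(z))$~\cite{Riordan60}. For $d\ge1$, Hayman's method~\cite{Hayman56} applies, with a saddle point $z\sim t_d$ at which $\log f_d(z)=o(n)$. So there are $n!\,t_d^{-n}\eul^{o(n)}$ models, and
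\[
\km_n(\Hier_d)=n^2\log2-nt_1+nt_{d+1}+n+o(n)\ .
\]
\end{example}

\subsection{The asymptotic form of surprise}

Example~\ref{exB} shows that every iterated logarithm can occur. Our main result is that nothing else does.

\begin{theorem}\label{main}
For every prior and every $\Ct$ sentence $\phi$ there is $q\ge1$ such that, on each residue class modulo $q$, either $\km_n(\phi)=\infty$ for all large $n$, or there are $d\in\NN$ and reals $a,c_1,\dots,c_d,b$ with
\begin{equation}\label{expansion}
\boxed{\ \km_n(\phi)=a\,n^2+n\,(c_1t_1+\dots+c_dt_d+b)+o(n)\ }\ .
\end{equation}
If $\phi\in\FOt$, one may take $q=1$.
\end{theorem}

The proof has three parts. We first sort the elements of a model into finitely many kinds and estimate the probability of each \emph{census} of kinds by a formula without cancellation. We then replace the most probable census with the solution of a real optimisation problem. Finally, we pass to the logarithms of the census. There the problem becomes a linear program with a few logarithmic constraints, and we show that each of these can introduce at most one new scale $t_j$.

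\begin{corollary}\label{dich}
For $\Ct$ sentences $\alpha,\beta$ there is $q\ge1$ such that
\[
-\tfrac1n\log\pr_n(\beta\mid\alpha)
\]
converges in $[0,\infty]$ on every residue class modulo $q$ on which $\alpha$ has arbitrarily large models. On such a class, $\pr_n(\beta\mid\alpha)$ is therefore either exponentially small or equal to $\eul^{-o(n)}$. For $\FOt$ one may take $q=1$.
\end{corollary}

\begin{remark}
Corollary~\ref{dich} also holds in every Markov logic network whose hard and soft constraints are $\Ct$ formulae. Name each soft constraint of weight $w$ by a fresh predicate $R$ with $p_R/(1-p_R)=\eul^w$, and add its definition and the hard constraints to $\alpha$.
\end{remark}

\subsection{The limit knowledge measure}

Let $\VV$ be the real vector space spanned by $n^2,nt_1,nt_2,\dots$ and $n$. It is totally ordered by eventual dominance, that is, lexicographically. No nonzero element of $\VV$ is $o(n)$, so the expansion~\eqref{expansion} is unique.

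\begin{definition}[Limit KM]
The \emph{limit KM} of a $\Ct$ sentence $\phi$ is the element $\km(\phi)\in\VV\cup\{\infty\}$ that Theorem~\ref{main} gives on the class $n\equiv\xi_q\pmod q$.
\end{definition}

Thus $\phi\Pent\psi$ iff $\km(\phi\land\neg\psi)=\infty$. On $\FOt$, neither $\km$ nor $\Pent$ depends on $\xi$.

\begin{proposition}\label{props}
For all $\Ct$ sentences $\phi,\psi$:
\begin{enumerate}
\item $\km(\top)=0\le\km(\phi)\le\km(\bot)=\infty$;
\item if $\pr_n(\phi)\le\pr_n(\psi)$ along $\xi$, in particular if $\phi\Pent\psi$, then $\km(\psi)\le\km(\phi)$;
\item if $\phi,\psi$ are $\pr_n$-independent along $\xi$, in particular if they share no predicate, then $\km(\phi\land\psi)=\km(\phi)+\km(\psi)$;
\item $\km(\phi\lor\psi)=\min\{\km(\phi),\km(\psi)\}$;
\item if $\chi(x)$ is a Boolean combination of unary atoms, then $\km(\forall x\,\chi(x))=n\,\km_S(\chi)$, where $\km_S$ refers to independent letters with probabilities $p_R$.
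\end{enumerate}
\end{proposition}

Items 1--3 correspond to the KM axioms of~\cite{SC24}, with monotonicity in its weak form because differences of $o(n)$ are discarded. Item~5 recovers the propositional KM as information per individual. Item~4 has no propositional counterpart: in the limit, Shannon's measure becomes a \emph{ranking function}~\cite{Spohn12}.

\section{KMs-based belief change}\label{bc}

\subsection{Contraction}

A single first-order model is not a suitable unit of surprise. We describe the least surprising $\alpha$-worlds by what holds in them:
\[
S(\alpha)=\{\beta\mid\km(\alpha\land\neg\beta)>\km(\alpha)\text{ or }\km(\alpha)=\infty\}\ .
\]
If $\km(\alpha)<\infty$, then $\beta\in S(\alpha)$ iff $\pr_n(\neg\beta\mid\alpha)$ is exponentially small along $\xi$.

\begin{definition}[KM-contraction]
For a theory $\KB$ and a $\Ct$ sentence $\alpha$, let
\[
\KB\div\alpha=\begin{cases}\KB\cap S(\neg\alpha)&\text{if }\alpha\in\KB\\ \KB&\text{otherwise.}\end{cases}
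\]
\end{definition}

On every finite sublanguage, this is the minimal-surprise contraction of~\cite[Proposition~9]{SC24}, computed with the limit KM. Let $\mathcal B$ be a finite Boolean algebra of $\Ct$ sentences modulo $\pr$-equivalence. We view its atoms as worlds, and write $[\phi]$ for the set of atoms that $\pr$-entail $\phi$.

\begin{proposition}\label{finite}
Let $\phi,\alpha,\beta\in\mathcal B$ and $\phi\Pent\alpha$. Then
\[
\beta\in\Cn(\phi)\div\alpha\quad\text{iff}\quad[\phi]\cup\min\nolimits_\km[\neg\alpha]\subseteq[\beta]\ .
\]
\end{proposition}

The left-hand side does not mention $\mathcal B$. So the answer to a query does not change when worlds are described in more detail, and the finite operators fit together into one operator on $\Ct$.

\subsection{Belief revision}

The Levi identity $\KB\star\alpha=(\KB\div\neg\alpha)+\alpha$ gives the \emph{KM-revision}
\begin{equation}\label{rev}
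\boxed{\ \KB\star\alpha=\begin{cases}S(\alpha)&\text{if }\neg\alpha\in\KB\\ \KB+\alpha&\text{otherwise.}\end{cases}\ }
\end{equation}

\begin{theorem}\label{agm}
For every prior and residue system, KM-contraction is an AGM contraction and KM-revision is an AGM revision on $\Ct$, with respect to $\Cn$. When the language is restricted to $\FOt$, both are independent of the residue system.
\end{theorem}

\begin{example}[Running example cont.]
An agent believes that nobody reports to anybody, so $\KB=\Cn(\Hier_0)$. It learns $\alpha=\Hier_5\land\neg\Hier_0$. By Example~\ref{exB} and Proposition~\ref{props},
\[
\km(\alpha\land\Hier_4)-\km(\alpha)=\km(\Hier_4)-\km(\Hier_5)=nt_5-nt_6>0\ .
\]
Hence $\neg\Hier_4\in\KB\star\alpha$. The agent comes to believe that the hierarchy has height exactly $5$, although $\alpha$ does not entail this. The decision is made by the term $n\log\log\log\log\log n$.
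\end{example}

\subsection{Two limits of the construction}

The description of $S(\alpha)$ by exponentially small probabilities makes sense for any first-order sentence. One may also replace $S(\alpha)$ with the larger set
\[
S_0(\alpha)=\{\beta\mid\text{for each }\varepsilon>0,\ \pr_n(\neg\beta\mid\alpha)<\varepsilon\text{ along }\xi\}\ ,
\]
in the spirit of the random-worlds method~\cite{BGHK96}. Neither extension works.

\begin{proposition}\label{limits}
For the uniform prior and every residue system:
\begin{enumerate}
\item Corollary~\ref{dich} fails for first-order logic with three variables, and there operator~\eqref{rev} violates $(\star7)$;
\item on $\Ct$, operator~\eqref{rev} with $S_0$ in place of $S$ violates $(\star7)$.
\end{enumerate}
\end{proposition}

\section{Conclusions, related and future work}\label{concl}

We have determined the form of the surprise of every $\Ct$ sentence up to $o(n)$, for product priors and on residue classes. It follows that minimal surprise defines AGM contraction and revision over large finite domains, for $\Ct$ and hence for knowledge bases in the description logics that it contains.

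\paragraph{Closely related work}
KMs and their use in BC are due to Straccia and Casini~\cite{Straccia20,SC24}. It is well known that orders of magnitude of probabilities give ranking functions and rational consequence relations~\cite{LM92,Spohn12}. An ultrafilter on the domain sizes would thus give an AGM operator for all of first-order logic, but one that depends on the ultrafilter. Theorem~\ref{main} shows that for $\Ct$, at resolution $o(n)$, only the residues matter. General representation results for AGM revision beyond propositional logic~\cite{FRS22} characterise the admissible operators without selecting one.

Grove, Halpern and Koller~\cite{GHK96a} give asymptotic conditional probabilities when the condition is unary. With non-unary conditions they need not exist~\cite{Liogonkii69,GHK96b}, and the version of rational monotonicity in~\cite{BGHK96} has to make an assumption on the existence of limits. Koponen~\cite{Koponen25} studies the domain size asymptotics of Markov logic networks. Tousinejad and Koponen~\cite{TK26} classify convergence for quantifier-free soft constraints over one unary and one binary predicate. They use the quadratic function that also governs our leading term, and they find sets of logarithmic size, which Proposition~\ref{limits} also exploits. Corollary~\ref{dich} concerns a coarser quantity, but covers all $\Ct$ constraints.

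The number $\pr_n(\phi)$ can be computed in time polynomial in $n$ for $\FOt$~\cite{VMD14} and for $\Ct$~\cite{Kuzelka21}. These methods use negative weights, and cancellation hides the growth rate. Possible growth rates have been studied for hereditary properties~\cite{BBW00,LT22}, but $\Ct$ sentences need not be hereditary. The closest result for all of $\Ct$ that we know is the theorem of Kopczy\'nski and Tan~\cite{KT15} that spectra are semilinear. It describes when $\km_n(\phi)$ is finite, and we use its many-sorted form. We also use the configuration model and switchings~\cite{BC78,McKay85}, simplicial partitions as in copositivity testing~\cite{BD08}, and Wilkie's theorem~\cite{Wilkie96}.

\paragraph{Future work}
Natural next steps are $(i)$ to find out whether $\beta\in S(\alpha)$ is decidable, as our proof gives no algorithm for comparing coefficients; $(ii)$ to locate the finest resolution, between those of $S$ and $S_0$, at which the postulates hold; and $(iii)$ to treat transitive roles, which $\Ct$ cannot express.

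\appendix

\section{Proofs}

In the first four subsections we fix $\phi\in\Ct$ and write $Z_n=\pr_n(\phi)$, with $n\ge2$. Constants may depend on $\phi$ and the prior.

\subsection{Censuses and their probabilities}

\paragraph{Colourings}
Working from the inside out, name each quantified subformula of $\phi$ by a fresh unary predicate $P$, with an axiom $\forall x\,(P(x)\leftrightarrow\exists^{\ge k}y\,\psi(x,y))$ in which $\psi$ is quantifier-free. We swap variables where needed and give closed subformulae a dummy free variable. Then $\phi$ becomes $\forall x\,\psi_0(x)$ with $\psi_0$ quantifier-free, and each model of $\phi$ has exactly one expansion satisfying the axioms. Let $h\ge1$ bound the numbers $k$. For $\FOt$ we take $h=1$.

A \emph{colour} is a complete atomic description of an ordered pair of distinct elements, including the atoms about each element alone. Let $E$ be the set of colours and $\bar e$ the reverse of $e\in E$. Let $\deg_e(v)$ be the number of $u$ such that $(v,u)$ has colour $e$. The \emph{profile} of $v$ is $i=(i_e)_{e\in E}$, where $i_e=\min\{h,\deg_e(v)\}$. It determines the atoms about $v$ and whether $\psi_0$ and the axioms hold at $v$.

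So there is a set $I$ of profiles such that the models of $\phi$ correspond bijectively to the edge colourings of the complete graph in which all profiles lie in $I$. The probability of a model is a product of positive \emph{weights}: one for each vertex, depending on its profile, and a weight $w(e)=w(\bar e)$ for each edge.

A colour $e$ is \emph{open} for $i$ if $i_e=h$, and \emph{exact} otherwise. It is \emph{free} for $(i,j)$ if $e$ is open for $i$ and $\bar e$ is open for $j$. A model has only $O(n)$ edges whose colour is not free for their endpoints. Let $r_{ij}$ be the total weight of the colours free for $(i,j)$. For $r\ge0$, put $r^*=r$ if $r>0$, and $0^*=1$.

\paragraph{Sorts}
Fix $H\subseteq I$. A vertex is \emph{heavy} if its profile is in $H$, and \emph{light} otherwise. The \emph{sort} of a light vertex is its profile. The sort $\sigma$ of a heavy vertex $v$ consists of
\begin{itemize}
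\item its profile $i$;
\item for each $e$, the number $\lambda_e$ of $e$-edges from $v$ to light vertices, truncated at $h$;
\item for each $e$ exact for $i$ and each $j\in H$, the number $d_{ej}$ of $e$-edges from $v$ to vertices of profile $j$.
\end{itemize}
The \emph{census} $m=(m_\sigma)$ of a model counts the vertices of each sort. Its \emph{size} is $|m|=n$, and the number $n_i$ of vertices of profile $i$ is a linear form in $m$. Let $M_H$ be the set of censuses of models, and let $Z_H(m)$ be the total weight of the models with census $m$.

A \emph{linear set} is a set $\{m_0+\sum_ax_a\pi_a\mid x_a\in\NN\}$, with $m_0$ and the finitely many \emph{periods} $\pi_a\ne0$ being vectors over $\NN$.

\begin{lemma}\label{semi}
$M_H$ is a finite union of linear sets. If $h=1$, all periods can be chosen to be unit vectors.
\end{lemma}
\begin{proof}
Kopczy\'nski and Tan~\cite{KT15} prove that many-sorted spectra of $\Ct$ are semilinear: the vectors of cardinalities of given unary predicates in the finite models of a $\Ct$ sentence form a finite union of linear sets. This applies because each sort is definable in $\Ct$.

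Let $h=1$, and let $v\ne v'$ have the same sort. Add a copy of $v$, and colour the edge from $v$ to its copy like $(v,v')$. No sort changes, and the copy has the sort of $v$. So $M_H$ is closed under increasing a coordinate that is at least $2$. Split $M_H$ according to which coordinates are $0$, $1$ or at least $2$, and apply Dickson's lemma to each part.
\end{proof}

\paragraph{Links}
For a heavy sort $\sigma$ and $j\notin H$, call $e$ \emph{$(\sigma,j)$-free} if $\lambda_e=h$ and $\bar e$ is open for $j$. Let $r_{\sigma j}$ be the total weight of these colours. A \emph{clean link} of sort $\sigma$ is a colouring of the edges from one vertex to all light vertices that has truncated degrees $\lambda$ and in which every colour is open at the light end. Write the total weight of the clean links as
\[
W_\sigma\prod_{j\notin H}(r^*_{\sigma j})^{n_j}\ .
\]
Here $W_\sigma$ is a function of $(n_j)_{j\notin H}$.

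\begin{lemma}\label{links}
\emph{(a)} $\Omega(1)\le W_\sigma^*\le n^{O(1)}$.

\emph{(b)} For each $\varepsilon>0$ and all large $K$ the following holds. If some of the $n_j$ are fixed arbitrarily and the others range over the integers $\ge K/2$, then $W_\sigma^*$ is within a factor $\eul^{\pm\varepsilon}$ of a nonzero polynomial in the latter, with nonnegative coefficients and degree at most $h|E|$.
\end{lemma}
\begin{proof}
(a) At most $h|E|$ edges of a clean link have a colour that is not $(\sigma,j)$-free. This gives the upper bound. Conversely, given one clean link, keep $\lambda_e$ edges of each colour $e$ and recolour the others with arbitrary $(\sigma,j)$-free colours. This gives the lower bound.

(b) Let $J$ index the variable $n_j$. If $r_{\sigma j}=0$ for some $j\in J$, then $W_\sigma=0$ throughout. Otherwise, group the clean links by their colours on the fixed classes and by the numbers $k_{ej}$ of $e$-edges into class $j\in J$, for the colours with $\lambda_e<h$. With $k_j=\sum_ek_{ej}$, a group contributes to $W_\sigma$ a constant times
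\[
\prod_{j\in J}n_j(n_j-1)\cdots(n_j-k_j+1)
\]
times a probability. This is the probability that, when the remaining edges get independent $(\sigma,j)$-free colours in proportion to their weights, every colour with $\lambda_e=h$ occurs at least $h$ times in all. It vanishes identically if such a colour occurs fewer than $h$ times on the fixed classes and is $(\sigma,j)$-free for no $j\in J$. Otherwise it tends to $1$ as $K\to\infty$, uniformly over the groups. The displayed product is $(1+O(1/K))\prod_jn_j^{k_j}$. Summing over the groups proves the claim.
\end{proof}

For $y=(y_0,\dots,y_h)$, consider a set of $|y|=\sum_by_b$ points, of which $y_b$ have \emph{demand} $b$. Let $T(p,y)$ be the number of maps from a $p$-element set to this set in which every point has at least as many preimages as it demands.

\begin{lemma}\label{maps}
There is a continuous function $\Theta$, homogeneous of degree one, on the cone $\{y\ge0,\ p\ge\sum_bby_b\}$ such that, at integer points with $|y|>0$,
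\[
\log T(p,y)=p\log|y|+\Theta(p,y)+O(\log(p+2))\ .
\]
\end{lemma}
\begin{proof}
Let $X(z)=\prod_b(\sum_{k\ge b}z^k/k!)^{y_b}=\sum_kT(k,y)z^k/k!$. Binomial convolution preserves log-concavity of nonnegative sequences without internal zeros~\cite{Walkup76}. So $T(k,y)\le T(p,y)\rho^{k-p}$ for all $k$, where $\rho=T(p+1,y)/T(p,y)$. Taking $z=p/\rho$, or $z\to0$ if $p=0$, we get
\[
T(p,y)/p!\ \le\ \inf_{z>0}X(z)z^{-p}\ \le\ T(p,y)\,(\eul/p)^p\ .
\]
By Stirling's formula, the estimate holds with
\[
\Theta(p,y)=\inf_{z>0}\{\log X(z)-p\log z\}+p\log\frac{p}{\eul|y|}\ .
\]
For real $(p,y)$ in the cone with $|y|>0$, the infimum is finite, as one sees by considering $z\le1$ and $z\ge1$ separately. As an infimum of linear functions, it is concave and upper semicontinuous. Hence it is continuous on polytopes~\cite[Theorem~10.2]{Rockafellar70}.

A random map meets the demands with probability at least $(\eul\,h!)^{-|y|}$, since its first $\sum_bby_b$ values meet them with at least this probability. Scaling $(p,y)$ gives $-|y|\log(\eul\,h!)\le\Theta\le0$. So $\Theta$ extends continuously by $\Theta(p,0)=0$.
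\end{proof}

\paragraph{The census formula}
Put $N_0=(|I|^2+|I|)|E|$ and $\eta=3^{-N_0}/15$. A census of size $n$ is \emph{separated} if
\[
n_i\ge n^{1-4\eta}\ \text{ for }i\in H,\qquad n_j\le n^{1-\eta}\ \text{ for }j\notin H\ .
\]
Define the quadratic form
\[
Q(m)=\frac12\sum_{\substack{i,j\in H\text{ or}\\ i,j\notin H}}n_in_j\log r^*_{ij}+\sum_{\sigma\text{ heavy},\ j\notin H}m_\sigma n_j\log r^*_{\sigma j}\ .
\]

\begin{lemma}\label{census}
\emph{(a)} For all $m\in M_H$ of size $n$, $\log Z_H(m)\ge Q(m)-O(n)$.

\emph{(b)} There are linear forms $p$ and $p_j$ in $m$ with nonnegative coefficients, and a continuous function $\Psi$ on the standard simplex, such that
\[
\log Z_H(m)=Q(m)+\sum_{\sigma\text{ heavy}}m_\sigma\log W^*_\sigma+p\log n+\sum_{j\in H}p_j\log n_j+n\Psi(m/n)+o(n)\ ,
\]
uniformly over the separated $m\in M_H$ of size $n$.
\end{lemma}
\begin{proof}
Fix a model $\mathfrak M$ with census $m$.

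(a) At each vertex of profile $i$, mark $i_e$ edges of each colour $e$. At each heavy vertex, also mark $\lambda_e$ edges of colour $e$ to light vertices. Recolour the unmarked heavy--heavy and light--light edges with arbitrary free colours, and the unmarked heavy--light edges with arbitrary $(\sigma,j)$-free colours. The original colour is always among those allowed, and no sort changes. Only $O(n)$ edges are marked, so these models have total weight at least $\exp(Q(m)-O(n))$.

(b) The number of ways to assign the sorts to the vertices is a multinomial coefficient. Its logarithm and the vertex weights are absorbed in $n\Psi(m/n)+o(n)$. So we fix the assignment of sorts to be that of $\mathfrak M$. The conditions on the edges with a light endpoint are then independent of those on the heavy--heavy edges, and we treat the two parts separately.

\emph{Step 1: edges with a light endpoint.} Let $\nu=n^{1-\eta}$. We claim that the total weight of their admissible colourings is
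\begin{equation}\label{outer}
\eul^{O(\nu\log n)}\prod_{i,j\notin H}(r^*_{ij})^{n_in_j/2}\prod_{\sigma\text{ heavy}}\Big(W^*_\sigma\prod_{j\notin H}(r^*_{\sigma j})^{n_j}\Big)^{m_\sigma}.
\end{equation}
For the upper bound, choose the $O(\nu)$ edges that are exact at a light end, with their colours. There are $\eul^{O(\nu\log n)}$ choices. The other light--light edges are free. A heavy vertex that meets no chosen edge has a clean link. At each of the $O(\nu)$ other heavy vertices, all but $O(1)$ of the unchosen edges to light vertices are $(\sigma,j)$-free. With Lemma~\ref{links}(a), this gives the bound.

For the lower bound, mark in $\mathfrak M$ exactly $j_e$ edges of colour $e$ at each light vertex of profile $j$. At each heavy vertex touched by these edges, also mark $\lambda_e$ edges of colour $e$ to light vertices. In all, $O(\nu)$ edges are marked. Give the untouched heavy vertices arbitrary clean links, and recolour the other unmarked edges with a light endpoint as in (a). These choices preserve the sorts. They include the colouring of $\mathfrak M$, so no factor vanishes. By Lemma~\ref{links}(a), we obtain~\eqref{outer}.

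\emph{Step 2: heavy--heavy edges, upper bound.} For large $n$ we have $r_{ij}>0$ for all $i,j\in H$, since there are more pairs between these classes than non-free edges. Give each heavy vertex $d_{ej}$ labelled \emph{stubs} of kind $(e,j)$. The non-free heavy--heavy edges fall into at most $N_0$ \emph{families}. The \emph{size} of a family, its number of edges, is a linear form in $m$ with nonnegative coefficients.
\begin{itemize}
\item If $e$ is exact for $i$ and $\bar e$ is exact for $j$, the $e$-edges from class $i$ to class $j$, taken together with their reverses, form a \emph{closed} family. Such a family of size $k$ is given by a pairing of stubs. There are $k!$ pairings, or $(2k-1)(2k-3)\cdots1$ if $(i,e)=(j,\bar e)$.
\item If $\bar e$ is open for $j$, the $e$-edges into class $j$ from the heavy vertices for which $e$ is exact form an \emph{incoming} family. It is given by a map from the stubs of kind $(e,j)$ to class $j$.
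\end{itemize}
In the second case, a vertex of class $j$ needs at least $h-\lambda_{\bar e}$ edges of colour $\bar e$ to heavy vertices. If $e$ is open for some profile in $H$, call this need \emph{easy} and give the vertex demand $0$. Otherwise only the incoming family can meet the need, and we give the vertex demand $h-\lambda_{\bar e}$. For a family of size $k$ there are then $T(k,y)$ admissible maps, where $y$ is linear in $m$ and $|y|=n_j$.

Call a choice of a pairing or an admissible map for each family a \emph{configuration}. It is \emph{simple} if it has no loop and uses no pair of vertices twice. Each admissible system of non-free edges comes from exactly $\prod d_{ej}!$ simple configurations, the product ranging over all vertices and kinds. The remaining pairs get free colours.

If we ignore simplicity and the easy needs, we get an upper bound. Its logarithm is the heavy--heavy part of $Q(m)$, plus a linear form in $m$, plus the logarithm of the number of configurations. Here we use that the number of non-free edges of each colour between two given classes is linear in $m$. By Stirling's formula and Lemma~\ref{maps}, this has the required form. The form $p$ is the total size of the closed families, and $p_j$ is that of the families incoming to class $j$. The remaining terms are $n$ times a continuous function of $m/n$ on a closed subset of the simplex, which we extend continuously.

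\emph{Step 3: heavy--heavy edges, lower bound.} Among the numbers $n^{5\eta3^s}$ with $0\le s\le N_0$, there is one, $\Delta$, such that no family has size in $(\Delta,\Delta^3]$. Note that $n^{5\eta}\le\Delta\le n^{1/3}$. Copy the families of size at most $\Delta$ from $\mathfrak M$. They meet their own degree conditions and demands, and the loss is a factor $n^{O(\Delta)}$.

In each other incoming family, at least half of the admissible maps have all fibres of size at most $\Delta$. Indeed, let $T_k$ count the admissible maps in which a given vertex has $k>h$ preimages. Redirecting one of them to another vertex shows that $k(n_j-1)T_k\le O(n)\,T_{k-1}$. So $T_k\le T_{k-1}/2$ for $k\ge\Delta/2$, and a union bound applies. Fix the fibre sizes, all at most $\Delta$, and give each vertex that many \emph{slots}. A uniformly random map with these fibres is induced by a uniformly random pairing of stubs with slots. All vertices now have degree $O(\Delta)$ in the configuration.

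Treat the large families one at a time. Call a pair of the current pairing \emph{bad} if it is a loop or is parallel to another edge chosen so far. Let the family have size $k>\Delta^3$. There are $O(k\Delta^2)$ potential pairs that are loops or parallel to an earlier edge, each present with probability $O(1/k)$. There are $O(k^2\Delta^2)$ potential couples of parallel pairs, each present with probability $O(1/k^2)$. So at least half of the pairings have $O(\Delta^2)$ bad pairs.

Given a bad pair $(s_1,s_2)$ in such a pairing, take a pair $(s_1',s_2')$ that is not bad and whose vertices are neither equal nor adjacent to those of $(s_1,s_2)$. It exists because only $O(\Delta^2)$ pairs are excluded. Replacing the two with $(s_1,s_2')$ and $(s_1',s_2)$ reduces the number of bad pairs. After $O(\Delta^2)$ such steps none is left, and each outcome arises from at most $n^{O(\Delta^2)}$ pairings. Hence a fraction $n^{-O(\Delta^2)}=\eul^{-o(n)}$ of the pairings has no bad pair.

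Finally, give the remaining pairs independent free colours in proportion to their weights. For each easy need, the required colour is available on at least $n^{1-4\eta}-O(\Delta)$ pairs at that vertex. So all easy needs are met with probability $1-o(1)$. The bound of Step~2 is therefore attained up to a factor $\eul^{o(n)}$.
\end{proof}

\subsection{A real optimisation problem}

Write every $M_H$ as a finite union of linear sets, with elements $m(x)=m_0+\sum_ax_a\pi_a$, and put $\omega_a=|\pi_a|$. Let $q$ be the least common multiple of all the $\omega_a$. By Lemma~\ref{semi}, we may take $q=1$ for $\FOt$. From now on, $n$ is large and lies in a fixed residue class modulo $q$.

Each linear set has elements either of every such size $n$ or of none. Discard those of the second kind. If no set remains, then $Z_n=0$ and we are done. So assume that some set remains.

We will use the following fact about \emph{rounding}. If an equation $\omega\cdot x=n'$ has an integer solution, then its integer solutions form a translate of a lattice that spans the solution hyperplane. So every real solution is the mean of a random integer solution at distance at most $C_0$, where $C_0$ depends only on $\omega$.

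Let $\Lambda$ be the maximum of $Q(\sum_ax_a\pi_a)$ over the remaining linear sets and over real $x\ge0$ with $\omega\cdot x=1$. Scale a maximiser to size $n$, move it by $O(1)$ away from the boundary, and round it. Lemma~\ref{census}(a) then gives
\begin{equation}\label{floor}
\log Z_n\ge\Lambda n^2-O(n)\ .
\end{equation}

Fix $0<\varepsilon\le1$, and take $K\ge\max\{1/\varepsilon,2C_0\}$ as in Lemma~\ref{links}(b). A \emph{cell} consists of
\begin{itemize}
\item a set $H$ and one of the remaining linear sets of $M_H$;
\item integer values below $K$ for some of the $x_a$; the others, at least one, are \emph{variable};
\item for each $i\in H$, a \emph{selected} variable coordinate on which $n_i$ depends.
\end{itemize}
We keep only the cells for which $|m(x)|=n$ has an integer solution in the variable coordinates. This depends only on $n$ modulo $q$. A \emph{point} of the cell is a real vector $x$ of variable coordinates with $|m(x)|=n$ and
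\begin{equation}\label{box}
\begin{array}{ll}
x_a\ge K&\text{for all }a,\\
x_a\ge n^{1-3\eta}&\text{if $a$ is selected},\\
x_a\le n^{1-2\eta}&\text{if some $n_j$ with $j\notin H$ depends on }x_a\ .
\end{array}
\end{equation}

Let $\Psi_\varepsilon$ be a polynomial within $\varepsilon$ of $\Psi$. By Lemmas~\ref{links}(b) and~\ref{census}(b), each cell has a function
\begin{equation}\label{F}
F(x)=Q(m(x))+\sum_lA_l(x)\log P_l(x)+n\Psi_\varepsilon(m(x)/n)
\end{equation}
such that
\begin{equation}\label{Fapprox}
|\log Z_H(m(x))-F(x)|\le3\varepsilon n
\end{equation}
whenever $x$ is integral, its coordinates are at least $K/2$, and $m(x)$ is separated. The $A_l$ are affine functions and the $P_l$ are nonzero polynomials, all with nonnegative coefficients. The degrees of the $P_l$ and the ratio $\sum_lA_l/n$ are bounded independently of $\varepsilon$ and $K$. Let $R_\varepsilon(n)$ be the maximum of $F$ over all cells and their points.

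\begin{lemma}\label{relax}
There is a constant $C_1$, independent of $\varepsilon$, such that $|\log Z_n-R_\varepsilon(n)|\le C_1\varepsilon n$ for all large $n$.
\end{lemma}
\begin{proof}
Given a model, let $H=\{i\mid n_i\ge n^{1-2\eta}\}$. Its census is separated and equals $m(x)$ for an integer point $x$ of some cell. There are only polynomially many pairs $(H,m)$. So~\eqref{Fapprox} gives $\log Z_n\le R_\varepsilon(n)+4\varepsilon n$.

Conversely, let $x$ attain $R_\varepsilon(n)$, and round it to a random integer vector $x'$ with mean $x$. Since $Q$ is quadratic, the mean of $Q(m(x'))$ is $Q(m(x))+O(1)$. Fix an outcome with $Q(m(x'))\ge Q(m(x))-O(1)$. Each $\log P_l$ changes by $O(1/K)$ and each $A_l$ by $O(1)$. Hence $F(x')\ge F(x)-O(n/K)-o(n)$, where the $O$-constant does not depend on $K$. The coordinates of $x'$ are at least $K/2$, and $m(x')\in M_H$ is separated. Now apply~\eqref{Fapprox} and $Z_n\ge Z_H(m(x'))$.
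\end{proof}

\subsection{Passing to logarithms}

In this subsection we fix $\varepsilon=1$ and study
\[
f(n)=(\log Z_n-\Lambda n^2)/n
\]
up to a bounded error. By~\eqref{floor}, $f$ is bounded below. On a cell,
\[
Q(m(x))=\Lambda n^2-D(x,x)+O(n)\ ,
\]
where $D$ is the symmetric bilinear form in the variable coordinates with $D(x,x)=\Lambda(\omega\cdot x)^2-Q(\sum_ax_a\pi_a)$. By the choice of $\Lambda$, we have $D(x,x)\ge0$ for $x\ge0$.

\begin{lemma}\label{cover}
If $D(x,x)\ge0$ on a polytope, then the polytope is a finite union of simplices of its own dimension, in each of which $D(v,v')\ge0$ for all vertices $v,v'$.
\end{lemma}
\begin{proof}
Use induction on the dimension. Let $v$ minimise $D(x,x)$ on the polytope. Differentiating in the direction $y-v$ gives $D(v,y)\ge D(v,v)\ge0$ for every $y$ in the polytope. Cover the facets that do not contain $v$ by induction, and take the cones over these simplices with apex $v$.
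\end{proof}

Apply this to $\{x\ge0\mid\omega\cdot x=1\}$. For a simplex with vertices $v_1,\dots,v_d$, substitute $x=\sum_az_av_a$ and put $D_{ab}=D(v_a,v_b)\ge0$. Each $P_l$ becomes a nonzero polynomial in $z$ with nonnegative coefficients. For $z\ge1$, its logarithm is within $O(1)$ of the logarithm of its largest monomial. Choosing one monomial for each $l$ turns $F-\Lambda n^2$ into a function
\[
G(z)=\sum_az_a\,s_a(\log z_1,\dots,\log z_d)-\sum_{a,b}D_{ab}z_az_b\ ,
\]
where the $s_a$ are linear forms. As the $A_l$ are nonnegative, $F-\Lambda n^2$ is the maximum of these functions $G$, up to $O(n)$.

We maximise $G$ subject to $\sum_az_a=n$, $z\ge1$ and the following bounds, where $C$ is a constant. For each selected coordinate of $x$, we choose an index $a$ such that $v_a$ is positive in it, and require $z_a\ge n^{1-3\eta}/C$. For each coordinate bounded above in~\eqref{box}, and every $a$ such that $v_a$ is positive in it, we require $z_a\le Cn^{1-2\eta}$. All these choices give finitely many \emph{programs}, and they satisfy:
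\begin{enumerate}
\item[(P1)] for every $C$, each feasible $z$ has $G(z)\le nf(n)+O(n)$;
\item[(P2)] for large $C$, some feasible $z$ of some program has $G(z)\ge nf(n)-O(n)$.
\end{enumerate}
To see this, note that $F$ changes by $O(n)$ when $x$ moves by $O(1)$ and its coordinates stay above a positive constant. For (P1), move $\sum_az_av_a$ by $O(1)$ to an integer vector $x$ with $|m(x)|=n$ and coordinates at least $K$. Then $m(x)$ is separated, and~\eqref{Fapprox} applies. For (P2), take a point attaining $R_1(n)$ and write it as $\sum_az_av_a$ in one of the simplices. Move $z$ by $O(1)$ so that $z\ge1$ and $\sum_az_a=n$, and use Lemma~\ref{relax}.

Let $\log^+y=\log\max\{y,1\}$. To a program and an index $g$ we associate the following \emph{system} in $u=(u_1,\dots,u_d)$:
\begin{equation}\label{sys}
\begin{array}{l}
u_g=t_1,\qquad\theta_at_1\le u_a\le\theta'_at_1,\qquad u_a+u_b\le t_1\ \text{ if }D_{ab}>0,\\[2pt]
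\log^+\ell_a(u)\le t_1-u_a,\qquad\text{where }\ell_a=s_g-s_a\ .
\end{array}
\end{equation}
Here $\theta_a\in\{0,1-3\eta\}$ and $\theta'_a\in\{1-2\eta,1\}$ are the exponents of the bounds on $z_a$.

\begin{lemma}\label{linear}
\emph{(a)} If $u$ satisfies a system up to a bounded additive error, then $s_g(u)\le f(n)+O(1)$.

\emph{(b)} For each large $n$, some $u$ satisfies some system up to a uniformly bounded error and has $s_g(u)=f(n)+O(1)$.
\end{lemma}
\begin{proof}
(a) For a large constant $C'$, put $z_a=\max\{1,\eul^{u_a-C'}\}$ for $a\ne g$, and let $z_g\ge n/2$ complete the sum to $n$. Then $\log z_a=u_a+O(1)$ for all $a$, and $z$ is feasible for some $C$. The system gives $D_{ab}z_az_b=O(n)$ and $z_a\ell_a(u)\le O(n)$. So $G(z)\ge ns_g(u)-O(n)$, and (P1) applies.

(b) Fix $C$ as in (P2), and let $z$ maximise $G$ over all programs. Let $z_g$ be its largest coordinate and $u_a=\log z_a$. We have $G(z)=nf(n)+O(n)\ge-O(n)$, and the first sum in $G$ is $O(n\log n)$. So the second sum is $O(n\log n)$ too.

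Suppose that $D_{ab}>0$ and $z_b\le z_a$. Then $z_b=O(\sqrt{n\log n})$, so $b\ne g$ and the only lower bound on $z_b$ is $1$. If $z_b\ge2$, transfer $z_b/2$ from $b$ to $g$. The first sum changes by $O(n)$. The term $D_{ab}z_az_b$ drops by at least a third, and the other terms of the second sum grow by $O(z_b\log n)=o(n)$ in total. By maximality, $z_az_b=O(n)$. This is also true if $z_b<2$. Hence the second sum is $O(n)$.

Next, suppose that $a\ne g$ and $z_a\ge n/\log n$. We may transfer $z_a/2$ between $a$ and $g$ in either direction without losing feasibility. Every coordinate changes by a factor of at most $2$, so $G$ changes by $\pm z_a\ell_a(u)/2+O(n)$. By maximality, $z_a|\ell_a(u)|=O(n)$. This is also true if $z_a<n/\log n$. Thus $u$ satisfies~\eqref{sys} up to a bounded error, and $G(z)=ns_g(u)+O(n)$.
\end{proof}

\subsection{Iterated logarithms and the proof of Theorem~\ref{main}}

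Let $\mathcal U$ be a nonprincipal ultrafilter on our residue class. Let $\Gamma$ be the space of real sequences modulo those that are bounded on a member of $\mathcal U$. It is a totally ordered real vector space. The function $\log^+$ is Lipschitz, so it acts on $\Gamma$. This action is monotone, and $\log^+(\gamma y)=\log^+y$ for real $\gamma>0$.

For $y'>0$ in $\Gamma$, write $y=O(y')$ if $|y|\le Ny'$ for some $N\in\NN$, and $y\ll y'$ if $N|y|<y'$ for all $N\in\NN$. If $y=O(y')$, then $y-\gamma y'\ll y'$ for a unique real $\gamma$. We have $t_{j+1}\ll t_j$. Let $V_k\subseteq\Gamma$ be the span of $t_1,\dots,t_k$, and let $\|r\|=\max_a|r_a|$ for $r\in\Gamma^d$.

\begin{lemma}\label{scales}
If $s_g$ attains a maximum on the solutions of~\eqref{sys} in $\Gamma^d$, then it attains it at a solution in $V_{d+1}^d$.
\end{lemma}
\begin{proof}
Say that $u$ has \emph{level} $k$ if $u=u^0+r$ with $u^0\in V_k^d$ and $\|r\|\ll t_k$. Every solution has level $1$. For a solution of level $k$, consider $L_a=\log^+\ell_a(u)$:
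\begin{itemize}
\item if $\ell_a(u^0)>0$ and its leading term is a multiple of $t_j$, then $L_a=t_{j+1}$;
\item if $\ell_a(u^0)<0$, then $L_a=0$;
\item if $\ell_a(u^0)=0$, then $0\le L_a\le t_{k+1}$.
\end{itemize}
In all cases, $L_a\in V_k$ or $L_a=O(t_{k+1})$.

\emph{Step 1: from a maximiser of level $k$ we get one with the same $u^0$ and $\|r\|=O(t_{k+1})$.} Let $Y$ be the span of $t_{k+1}$ and the coordinates of $r$. It has finite dimension, so its elements have only finitely many orders of magnitude. Among the maximisers $u=u^0+r$ with $r\in Y^d$, choose one for which $\rho=\|r\|$ has the least order. Suppose that $t_{k+1}\ll\rho$. Write $r=\rho v+r'$ with $v\in\RR^d$ and $\|r'\|\ll\rho$, and put $\mu=\max\{\|r'\|,t_{k+1}\}\ll\rho$. For a large $N\in\NN$, consider
\[
u(\tau)=u^0+\tau v+r',\qquad N\mu\le\tau\le2\rho\ ,
\]
so that $u(\rho)=u$.

The slack of each linear constraint at $u(\tau)$, each $\ell_a(u(\tau))$, and each $t_1-u_a(\tau)-L_a$ has the form $y+\gamma\tau+y'$. Here $y\in V_k$, $\gamma\in\RR$ and $y'=O(\mu)$ do not depend on $\tau$. The sign of such an expression is that of $y$ if $y\ne0$, otherwise that of $\gamma$ if $\gamma\ne0$, and otherwise that of $y'$. So the sign does not depend on $\tau$. Moreover, the order of magnitude is at most that at $\tau=\rho$. It follows that $\log^+\ell_a(u(\tau))\le L_a$ and that every $u(\tau)$ is a solution.

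Comparing $u(\rho/2)$, $u(\rho)$ and $u(2\rho)$ gives $s_g(v)=0$. So $u(N\mu)$ is a maximiser. Its remainder lies in $Y^d$ and has norm $O(\mu)\ll\rho$, contrary to the choice of $u$.

\emph{Step 2: the process stops.} The maximiser given by Step~1 has level $k+1$, and its new $u^0$ differs from the old one by multiples of $t_{k+1}$. Iterate for $k=1,2,\dots$. For each $a$, there is at most one level $k$ at which $\ell_a(u^0)$ is a nonzero multiple of $t_k$, because the leading term persists at later levels. So at some level $k\le d+1$ this happens for no $a$.

At that level, $u^0$ and $u^0+2r$ are both solutions. Indeed, an inequality that is linear in $u$, with constant term in $V_k$, remains true when $r$ is multiplied by $0$ or $2$. This covers the linear constraints. It also covers the logarithmic constraints with $\ell_a(u^0)\ne0$, since then $L_a\in V_k$ does not depend on $r$. Finally, let $\ell_a(u^0)=0$. If $t_1-u^0_a>0$, the constraint holds for all remainders $\ll t_k$. Otherwise $t_1=u_a^0$, and the constraint reads $\log^+\ell_a(r)\le-r_a$. This too remains true when $r$ is multiplied by $0$ or $2$.

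By maximality, $s_g(r)=0$. Hence $u^0$ is a maximiser.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
There are finitely many systems. So by Lemma~\ref{linear}, one of them has a solution in $\Gamma^d$ with $s_g(u)=f$, and this solution is a maximiser. By Lemma~\ref{scales}, we may assume that each $u_a$ is a real linear combination of iterated logarithms. Then so is $f_{\mathcal U}=s_g(u)$.

For such $u$, whether a constraint holds in $\Gamma$ is decided by leading coefficients. Therefore $u$, viewed as a function of $n$, satisfies the system up to a bounded error for \emph{all} large $n$. Lemma~\ref{linear}(a) gives $f\ge f_{\mathcal U}-O(1)$ on the whole residue class, while $f-f_{\mathcal U}$ is bounded on a member of $\mathcal U$.

Applying this to two ultrafilters $\mathcal U,\mathcal U'$ shows that $f_{\mathcal U}-f_{\mathcal U'}$ is bounded above on one infinite set and bounded below on another. A nonzero combination of iterated logarithms tends to $\infty$ or $-\infty$, so $f_{\mathcal U}=f_{\mathcal U'}$. Call this common combination $f_0$. Then $f-f_0$ is bounded, for otherwise its absolute value would tend to infinity along some ultrafilter.

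It remains to show that $f-f_0$ converges. Fix $\varepsilon$. By~\eqref{box} and~\eqref{F}, $R_\varepsilon$ extends to a function of a real variable that is definable, with parameters, in $(\RR,+,\cdot,<,\exp)$. This structure is o-minimal~\cite{Wilkie96}, so every definable function of one variable is eventually monotone. The definable function
\[
(R_\varepsilon(n)-\Lambda n^2)/n-f_0(n)
\]
is bounded on our residue class by Lemma~\ref{relax}, and therefore converges. By the same lemma, the upper and lower limits of $f-f_0$ differ by at most $2C_1\varepsilon$. As $\varepsilon$ is arbitrary, $f-f_0$ converges. Since $\km_n(\phi)=-\Lambda n^2-nf(n)$, this proves~\eqref{expansion}.
\end{proof}

\subsection{The remaining proofs}

\begin{proof}[Proof of Corollary~\ref{dich}]
Take a common modulus for $\alpha$ and $\alpha\land\beta$. On a class as in the statement, $\km_n(\alpha\land\beta)-\km_n(\alpha)$ is nonnegative. It is eventually infinite, or an element of $\VV$ plus $o(n)$. Divide by $n$.
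\end{proof}

\begin{proof}[Proof of Proposition~\ref{props}]
Items 1, 2, 3 and 5 hold exactly for $\km_n$, and pass to $\km$ because no nonzero element of $\VV$ is $o(n)$. For item~4, note that $\pr_n(\phi\lor\psi)$ lies between $\max\{\pr_n(\phi),\pr_n(\psi)\}$ and twice this number.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{finite}]
By Proposition~\ref{props}, the limit KM of a member of $\mathcal B$ is the least KM of an atom below it. So $\beta\in S(\neg\alpha)$ iff every $\km$-minimal atom below $\neg\alpha$ lies in $[\beta]$. Also, $\beta\in\Cn(\phi)$ iff $[\phi]\subseteq[\beta]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{agm}]
By items 2 and 4 of Proposition~\ref{props}, $S(\alpha)$ is a theory. It contains $\alpha$, depends only on $\Cn(\alpha)$, and contains $\bot$ iff $\km(\alpha)=\infty$. If $\neg\alpha\in\KB$, then $\alpha\to\beta\in\KB\cap S(\alpha)$ for every $\beta\in S(\alpha)$, so the Levi identity does give~\eqref{rev}. Postulates $(\star1)$--$(\star5)$ are now immediate.

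For $(\star6)$ and $(\star7)$, we may assume that $\neg\beta\notin\KB\star\alpha$, and we show that $\KB\star(\alpha\land\beta)=(\KB\star\alpha)+\beta$. If $\neg\alpha\notin\KB$, then $\neg(\alpha\land\beta)\notin\KB$, and both sides equal $\KB+(\alpha\land\beta)$. Otherwise $\neg(\alpha\land\beta)\in\KB$ and $\km(\alpha\land\beta)=\km(\alpha)<\infty$. Then
\[
\gamma\in S(\alpha\land\beta)\quad\text{iff}\quad\km(\alpha\land\beta\land\neg\gamma)>\km(\alpha)\quad\text{iff}\quad\beta\to\gamma\in S(\alpha)\ ,
\]
as required. We have $\KB\div\alpha=\KB\cap(\KB\star\neg\alpha)$, so $\div$ is an AGM contraction. The claim on $\FOt$ follows from $q=1$ in Theorem~\ref{main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{limits}]
In each case we give $\alpha,\beta,\gamma$ such that, with $\delta=\beta\lor\neg\gamma$ and $\KB=\Cn(\neg\alpha)$,
\[
\gamma\in\KB\star\alpha,\qquad\neg\delta\notin\KB\star\alpha,\qquad\gamma\notin\KB\star(\alpha\land\delta)\ .
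\]
This contradicts $(\star7)$.

1. Let $\alpha$ say that $<$ is a linear order, with which we identify the domain and $1,\dots,n$, and that
\begin{align*}
B(x,y)&\leftrightarrow(x\in\{2,3\}\land y=1)\lor(x\ge3\land y\ge2\land B(x-2,y-1)),\\
U(x)&\leftrightarrow x=1\lor\exists y\,(B(x,y)\land\neg U(y))\ .
\end{align*}
Three reusable variables suffice to write this. In a model, $B(x,y)$ means $y=\lfloor x/2\rfloor$, and $U(x)$ means that $\lfloor\log_2x\rfloor$ is even. Let $\beta$ say that the last element satisfies $U$. Then $\pr_n(\beta\mid\alpha)$ takes each of the values $0$ and $1$ infinitely often on every residue class, so Corollary~\ref{dich} fails.

Let $\gamma=\exists x\,A(x)$, with $A$ fresh. Then $\pr_n(\neg\gamma\mid\alpha)=2^{-n}$. On the sizes where $\beta$ holds, $\pr_n(\delta\mid\alpha)=1$. On the others, $\pr_n(\gamma\mid\alpha\land\delta)=0$.

2. Let $\alpha$ be the $\Ct$ sentence saying that
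\begin{itemize}
\item every element has an $R$-successor in $U$;
\item the binary predicates $R_1,R_2,R_3$ are empty on $U\times U$;
\item $M$ is a matching on $U$ that leaves at most one element of $U$ uncovered;
\item $A$ and $A'$ are singletons.
\end{itemize}
Let $\beta$ say that $M$ covers $U$, that is, that $|U|$ is even. Let $\gamma$ say that $A\ne A'$. Given $\alpha$, the event $\neg\gamma$ has probability $1/n$ and is independent of $\beta$. The probability of $|U|=k\ge1$ given $\alpha$ is proportional to
\[
T_k=\binom nk\,2^{-3k^2}\,(1-2^{-k})^n\,\mu_k\ ,
\]
where $\mu_k$ counts the admissible matchings, so that $\mu_{k+1}/\mu_k\in\{1,k+1\}$. Hence
\[
\frac{T_{k+1}}{T_k}=\frac{n-k}{k+1}\cdot\frac{\mu_{k+1}}{\mu_k}\cdot2^{-6k-3}\Big(1+\frac1{2^{k+1}-2}\Big)^n .
\]
Let $l\to\infty$, and choose $n\sim\frac{20}3\,l\,2^l\log2$ in any prescribed residue class. Then $2^l=n^{1-o(1)}$ and $n2^{-l}\sim\frac{20}3\log n$. So the ratio is at most $n^{-5+10/3+o(1)}$ for $k\ge l$, and at least $n^{-5+20/3+o(1)}$ for $1\le k<l$. Therefore $|U|=l$ with probability $1-o(1/n)$. For even $l$ this gives $\pr_n(\delta\mid\alpha)\to1$. For odd $l$ it gives $\pr_n(\beta\mid\alpha)=o(1/n)$, and so $\pr_n(\gamma\mid\alpha\land\delta)\to0$.
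\end{proof}

\begin{thebibliography}{99}

\bibitem{AGM85} C.~E. Alchourr\'on, P.~G\"ardenfors, D.~Makinson, On the logic of theory change: partial meet contraction and revision functions, J. Symbolic Logic 50 (1985) 510--530.

\bibitem{BGHK96} F.~Bacchus, A.~J. Grove, J.~Y. Halpern, D.~Koller, From statistical knowledge bases to degrees of belief, Artificial Intelligence 87 (1996) 75--143.

\bibitem{BBW00} J.~Balogh, B.~Bollob\'as, D.~Weinreich, The speed of hereditary properties of graphs, J. Combin. Theory Ser. B 79 (2000) 131--156.

\bibitem{BC78} E.~A. Bender, E.~R. Canfield, The asymptotic number of labeled graphs with given degree sequences, J. Combin. Theory Ser. A 24 (1978) 296--307.

\bibitem{BD08} S.~Bundfuss, M.~D\"ur, Algorithmic copositivity detection by simplicial partition, Linear Algebra Appl. 428 (2008) 1511--1523.

\bibitem{Fagin76} R.~Fagin, Probabilities on finite models, J. Symbolic Logic 41 (1976) 50--58.

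\bibitem{FRS22} F.~M. Falakh, S.~Rudolph, K.~Sauerwald, AGM belief revision, semantically, arXiv:2112.13557.

\bibitem{Gardenfors88} P.~G\"ardenfors, Knowledge in Flux, MIT Press, 1988.

\bibitem{GHK96a} A.~J. Grove, J.~Y. Halpern, D.~Koller, Asymptotic conditional probabilities: the unary case, SIAM J. Comput. 25 (1996) 1--51.

\bibitem{GHK96b} A.~J. Grove, J.~Y. Halpern, D.~Koller, Asymptotic conditional probabilities: the non-unary case, J. Symbolic Logic 61 (1996) 250--276.

\bibitem{Hayman56} W.~K. Hayman, A generalisation of Stirling's formula, J. Reine Angew. Math. 196 (1956) 67--95.

\bibitem{KT15} E.~Kopczy\'nski, T.~Tan, Regular graphs and the spectra of two-variable logic with counting, SIAM J. Comput. 44 (2015) 786--818; arXiv:1304.0829.

\bibitem{Koponen25} V.~Koponen, Domain size asymptotics for Markov logic networks, arXiv:2509.04192, 2025.

\bibitem{Kuzelka21} O.~Ku\v{z}elka, Weighted first-order model counting in the two-variable fragment with counting quantifiers, J. Artificial Intelligence Res. 70 (2021) 1281--1307.

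\bibitem{LT22} M.~C. Laskowski, C.~A. Terry, Jumps in speeds of hereditary properties in finite relational languages, J. Combin. Theory Ser. B 154 (2022) 93--135.

\bibitem{LM92} D.~Lehmann, M.~Magidor, What does a conditional knowledge base entail?, Artificial Intelligence 55 (1992) 1--60.

\bibitem{Liogonkii69} M.~I. Liogon'kii, On the conditional satisfiability ratio of logical formulas, Math. Notes 6 (1969) 856--861.

\bibitem{McKay85} B.~D. McKay, Asymptotics for symmetric 0-1 matrices with prescribed row sums, Ars Combin. 19A (1985) 15--25.

\bibitem{Riordan60} J.~Riordan, The enumeration of trees by height and diameter, IBM J. Res. Develop. 4 (1960) 473--478.

\bibitem{Rockafellar70} R.~T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

\bibitem{Spohn12} W.~Spohn, The Laws of Belief, Oxford University Press, 2012.

\bibitem{Straccia20} U.~Straccia, How much knowledge is in a knowledge base? Introducing knowledge measures (preliminary report), in: Proc. ECAI 2020.

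\bibitem{SC24} U.~Straccia, G.~Casini, Belief change based on knowledge measures, arXiv:2403.10502, 2024.

\bibitem{TK26} Y.~Tousinejad, V.~Koponen, Random coloured digraphs defined by a Markov logic network, arXiv:2606.23715, 2026.

\bibitem{VMD14} G.~Van den Broeck, W.~Meert, A.~Darwiche, Skolemization for weighted first-order model counting, in: Proc. KR 2014.

\bibitem{Walkup76} D.~W. Walkup, P\'olya sequences, binomial convolution and the union of random sets, J. Appl. Probab. 13 (1976) 76--85.

\bibitem{Wilkie96} A.~J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. 9 (1996) 1051--1094.

\end{thebibliography}

\end{document}
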